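# Pandora's Problem with Private Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

In Pandora's problem with deadlines, a searcher pays to inspect boxes with random values and must select a box before it expires. Existing algorithms take the deadlines to be public. We ask what happens when each box alone knows its deadline, or more generally its time slots, and may lie to raise its chance of being selected. Costs and finite-support value distributions remain public, the searcher can commit to a rule, and there are no payments.

We give an efficient mechanism that is truthful in expectation and obtains $3/8$ of the optimal utility, even against a benchmark OPT that may keep expired boxes. A second truthful mechanism obtains $\mathrm{OPT}/2-\sqrt{v\cdot\mathrm{OPT}}$, where $v$ is the utility of the best single box. When $v/\mathrm{OPT}\to0$ its ratio tends to $1/2$, which is the best possible against this benchmark even with public deadlines. In contrast, if the searcher does not ask for the deadlines and only sees boxes expire, the best ratio for $n$ boxes is $\Theta(\log\log n/\log n)$.

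## Introduction

In the search problem of Weitzman (1979), each of $n$ boxes holds an independent random value that can be revealed at a cost. The searcher opens boxes one at a time and finally keeps one value. Berger et al. (2024) added deadlines and time slots to this model, to describe job candidates who can be interviewed only on certain days and who eventually leave the market. They gave a $0.15$-approximation. For deadlines, the factor was raised to almost $1/4$ by Amanatidis et al. (2025) and to $1/2$ by Qin et al. (2026).

These algorithms receive the deadlines as input. An employer, however, usually learns a candidate's deadline from the candidate, and the algorithms reward those who feign urgency. A short deadline earns an early interview, and the first acceptable candidate gets the job. Can the searcher obtain honest answers and still search well? And does she need to ask at all?

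**Our results.** We let each box maximize its probability of being selected. A box may hide days on which it is available, and it may claim days on which it is not. Our benchmark OPT is the relaxation $\mathrm{OPT}_{\text{EXP-SET}}$ of Berger et al., which dominates every strategy that knows the true deadlines. Throughout, distributions have finite support, the searcher commits to her mechanism, and truthfulness is in expectation.

**Result 1** (see Theorem 1). Pandora's problem with private deadlines and time slots admits an efficient truthful mechanism with utility at least $\frac38\mathrm{OPT}$.

Against this benchmark, no ratio above $1/2$ is possible even with public deadlines. We approach that limit when individual boxes matter little. Let $v$ be the largest expected utility obtainable from one box alone.

**Result 2** (see Theorem 2 and Example 2). There is a truthful mechanism with utility at least $\frac12\mathrm{OPT}-\sqrt{v\cdot\mathrm{OPT}}$. It remains truthful for a box that knows its own value. The constant $\frac12$ is optimal even when $v/\mathrm{OPT}\to0$.

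The searcher could also prevent manipulation by ignoring what the boxes say. We determine the cost of doing so.

**Result 3** (see Theorem 3). If deadlines are fixed adversarially in advance and revealed only by expiry, the best ratio is $\Theta(\log\log n/\log n)$. This holds both against OPT and against the optimal strategy for known deadlines.

**Technical Challenges and Techniques.** Making the chance of selection independent of the interview day is not enough. A box that insists on a crowded day can push a competitor out of the schedule. This lowers the threshold, which in turn can change the entire set of invited boxes.

Our first mechanism gives each invited box a *quota*: a selection probability computed from the instance without that box. The quotas come from different instances, so they might be expected to sum to more than one. We give a formula for which they never do. We then show by a potential argument that honoring the quotas in any order loses at most a quarter of the non-strategic guarantee.

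Our second mechanism draws a random threshold. The density of a threshold grows with the competition at that threshold, at exactly the rate at which each box's chance of being opened falls. The competition thus cancels from the box's payoff.

**Related Work.** The closest works are Berger et al. (2024), whose model and matroid relaxation we use, and Qin et al. (2026). From the latter we take Lemma 1 and the balanced threshold, which build on Samuel-Cahn (1984) and on the capped values of Kleinberg, Waggoner, and Weyl (2016). Both works assume public deadlines.

Selection rules that are neutral to arrival time were studied for secretaries by Buchbinder, Jain, and Singh (2014), and for prophet inequalities by Arsenis and Kleinberg (2022). There the set of candidates is fixed, so nobody can displace a competitor. Like Arsenis and Kleinberg, and Alaei (2014), we skip boxes at random to control selection probabilities. Dughmi and Ghosh (2010) study matching with private edges and no money, and Lemma 2 is an argument of their kind. Computing an agent's price from the other reports, and randomizing it to limit one agent's influence, are ideas from auctions (Goldberg and Hartline 2003). Porter (2004) treats private deadlines in scheduling with payments. Ezra and Kantor (2026) and Sompolinsky et al. (2026) consider incentives concerning a box's identity or its parameters.

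Brown and Uru (2024) and Kishore (2026) study boxes that vanish at a known random rate. Hajiaghayi, Kleinberg, and Sandholm (2007) rule out constant ratios for online selling with an unknown horizon, and our lower bound uses a similar separation of scales. Our matching strategy earns a fixed fraction of each increase in a running benchmark, as in the threat-based method of El-Yaniv et al. (2001).

## Model and Preliminaries

Box $i\in[n]$ has a cost $c_i\ge0$ and a value $V_i\ge0$. The values are independent, and their distributions are public and given explicitly with finite support. The reservation value $r_i$ solves $\mathbb E[(V_i-r_i)^+]=c_i$; if $c_i=0$, it is the largest possible value of $V_i$. For $x\ge0$ define
$$Y_i=\min\{V_i,r_i\},\qquad g_i(x)=\mathbb E[(Y_i-x)^+],\qquad q_i(x)=\Pr[Y_i>x].$$
Let $v=\max_i g_i(0)=\max_i(\mathbb E[V_i]-c_i)^+$.

To *test box $i$ at $x$* is to open it and select it if $Y_i>x$. We do this only when $q_i(x)>0$. Then $r_i>x$, so the box is selected whenever $V_i>r_i$. The expected utility of the test is therefore
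$$\mathbb E[V_i\mathbb I_{\{Y_i>x\}}]-c_i=\mathbb E[Y_i\mathbb I_{\{Y_i>x\}}]=g_i(x)+xq_i(x).\tag{1}$$

**Deadlines and Time Slots.** There are $m$ days. Box $i$ has a deadline $d_i\ge1$ and time slots $T_i\subseteq[m]$, and it can be opened on the days in $A_i=T_i\cap[d_i]$. On each day the searcher opens at most one box. She may then halt, either empty-handed or by selecting an opened box whose deadline has not passed. Her utility is the selected value minus the costs paid. The *deadline model* is the case $m=n$ and $T_i=[n]$, and we denote its optimum by $\mathrm{OPT}_{\text{DEADLINE}}$.

A set of boxes is *feasible* if it has a *schedule*, which assigns each of its boxes $i$ a distinct day in $A_i$. The feasible sets form a transversal matroid. We write $\mathrm{OPT}=\mathrm{OPT}_{\text{EXP-SET}}$ for the optimal utility of a searcher who adaptively opens boxes in any order, subject only to the opened set being feasible, and who may select any opened box. Every legal strategy earns at most OPT.

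**Private Deadlines.** Each box reports an arbitrary deadline and set of slots. A *mechanism* maps the reports to a randomized strategy. A box cannot be selected if it is invited on a day outside its true set $A_i$, or once its true deadline has passed.

A mechanism is *truthful* if, for any fixed reports of the others, an honest report maximizes a box's selection probability. This probability is over the values and the mechanism's coins. The mechanism is *truthful for informed boxes* if the same holds conditionally on the box's own value. We denote the expected utility under honest reports by ALG.

Our mechanisms use only the reported sets $A_i$, and they select a box only on the day it is opened. If an invited box fails to appear, they draw a value from its distribution and continue as though they had observed it, halting empty-handed if it would be selected. Hence an absence does not affect the other boxes.

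**Example 1.** Two zero-cost boxes each have value $1$ with probability $3/4$ and value $0$ otherwise. Both have deadline $2$. A threshold strategy that opens them in deadline order selects the second with probability at most $1/4$. By reporting deadline $1$, that box raises its probability to $3/4$.

Some loss is unavoidable. In any mechanism one of the boxes, say box 1, is selected with probability at most $1/2$ on reports $(2,2)$. If the mechanism is truthful, it selects box 1 with probability $z\le1/2$ on reports $(1,2)$. On these reports, selecting box 1 leaves box 2 unopened. So $\mathrm{ALG}\le z+\frac34(1-z)\le\frac78$, whereas $\mathrm{OPT}_{\text{DEADLINE}}=\frac{15}{16}$.

**The Balanced Threshold.** Given the reports and $x\ge0$, scan the boxes with $g_i(x)>0$ by decreasing $g_i(x)$, breaking ties by index. Keep each box whose addition preserves feasibility. Call the resulting set $S(x)$, and fix a schedule for it. Since greedy is optimal on matroids,
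$$W(x):=\sum_{i\in S(x)}g_i(x)=\max_{S\text{ feasible}}\sum_{i\in S}g_i(x).$$
Let $W_{-i}(x)$ be the same maximum with box $i$ removed. It does not depend on the report of $i$, and $W_{-i}\le W\le W_{-i}+v$. These functions are continuous and nonincreasing. The *balanced threshold* $\tau$ is the unique solution of $W(\tau)=\tau$.

**Lemma 1** (Qin et al. 2026). For every $x\ge0$, $\mathrm{OPT}\le x+W(x)$. In particular, $\mathrm{OPT}\le2\tau$.

*Proof.* We repeat their argument for our benchmark. Let $I_i$ and $J_i$ indicate that box $i$ is opened and selected, respectively. Then $I_i$ is independent of $V_i$, $J_i\le I_i$, and $\sum_iJ_i\le1$. So the utility is
$$\sum_i\mathbb E[J_iV_i-I_i(V_i-r_i)^+]\le\sum_i\mathbb E[J_iY_i]\le x+\mathbb E\Big[\sum_iI_ig_i(x)\Big]\le x+W(x).\qquad\square$$

To compare reports of box $i$ while the other reports stay fixed, we write its reported set as a superscript.

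**Lemma 2.** Suppose that $i\in S^B(x)$ and that $i$ is scheduled there on a day in $A$. Then $W^A(x)\ge W^B(x)$ and $i\in S^A(x)$.

*Proof.* The same schedule shows that $S^B(x)$ is feasible under report $A$, which gives the inequality. The two greedy scans agree until they reach $i$. The boxes kept so far, together with $i$, form a subset of $S^B(x)$. Hence the scan under $A$ also keeps $i$. $\square$

**Efficiency.** The functions $g_i$ are piecewise linear. Their breakpoints and pairwise crossings divide $[0,\infty)$ into polynomially many intervals, inside each of which $S(x)$ is constant and $W$ is linear. Thus $W$, the functions $W_{-i}$ and their fixed points can be computed in polynomial time. Moreover, at all but finitely many points,
$$-W'(x)=Q(x):=\sum_{i\in S(x)}q_i(x).\tag{2}$$

## Our Mechanism

If $\tau=0$, then $\mathrm{OPT}=0$ and the mechanism does nothing. Otherwise it proceeds in three steps.

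**Choosing the boxes.** Invite the set $S=S(\tau)$, according to its schedule.

**Choosing the quotas.** For $i\in S$, let $\theta_i$ solve $W_{-i}(\theta_i)=\theta_i$. Then $\theta_i\le\tau$, so $g_i(\theta_i)>0$. Define
$$q_i=q_i(\theta_i),\qquad y_i=\mathbb E[Y_i\mid Y_i>\theta_i],\qquad z_i=\frac{g_i(\theta_i)}{y_i}=q_i\,\frac{y_i-\theta_i}{y_i}.$$
The quota $z_i$ does not depend on the report of $i$, and $0<z_i\le q_i$.

**Meeting the quotas.** Let $\rho_i$ be one minus the total quota of the boxes scheduled before $i$. If the search reaches box $i$, there are two cases.

- If $z_i\le\rho_iq_i$, call the box *slack*. Test it at $\theta_i$ with probability $z_i/(\rho_iq_i)$, and otherwise skip it.
- If $z_i>\rho_iq_i$, call the box *tight*. Test it at $\theta_i$. If it fails, select it anyway with probability $(z_i/\rho_i-q_i)/(1-q_i)$.

**Theorem 1.** For private deadlines and time slots, with public costs and finite-support distributions, this mechanism runs in polynomial time, is truthful, and satisfies $\mathrm{ALG}\ge\frac38\mathrm{OPT}$.

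*Proof.* The running time was discussed above. We first show that all the quotas can be honored together.

**Lemma 3.** $\sum_{i\in S}z_i\le1$.

*Proof of Lemma 3.* Put $M=\sum_{j\in S}q_j$ and $R=\sum_{j\in S}q_jy_j$. For every $x\ge0$,
$$g_j(x)\ge\mathbb E[(Y_j-x)\mathbb I_{\{Y_j>\theta_j\}}]=q_j(y_j-x).$$
Since $S\setminus\{i\}$ is feasible,
$$\theta_i=W_{-i}(\theta_i)\ge\sum_{j\in S\setminus\{i\}}q_j(y_j-\theta_i)=R-q_iy_i-(M-q_i)\theta_i.$$
Equivalently, $(1+M-q_i)(y_i-\theta_i)\le(1+M)y_i-R$. As $q_i\le1$ and $y_i>\theta_i$, it follows that
$$M(y_i-\theta_i)\le(1+M)y_i-R.$$
Multiply by $q_i/y_i$ and sum over $S$. The Cauchy–Schwarz inequality gives $R\sum_{i\in S}q_i/y_i\ge M^2$, so
$$M\sum_{i\in S}z_i\le(1+M)M-R\sum_{i\in S}\frac{q_i}{y_i}\le M.\qquad\square$$

Thus $\rho_i\ge z_i$, and every probability in the mechanism is well defined. By induction along the schedule, box $i\in S$ is reached with probability $\rho_i$ and selected with probability exactly $z_i$.

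**Lemma 4.** The mechanism is truthful.

*Proof of Lemma 4.* Let box $i$ have true set $A$ and report $B$. Its payoff is $z_i$ if it is invited on a day in $A$, and zero otherwise. Since $z_i$ does not depend on the report, it suffices to show that in the first case the honest report also earns an invitation.

By Lemma 2, $W^A(\tau^B)\ge W^B(\tau^B)=\tau^B$, so $\tau^A\ge\tau^B$. If the two thresholds are equal, Lemma 2 gives $i\in S^A(\tau^A)$. Otherwise,
$$W^A(\tau^A)=\tau^A>\tau^B=W^B(\tau^B)\ge W_{-i}(\tau^A),$$
so again $S^A(\tau^A)$ must contain $i$. $\square$

It remains to bound the utility. A tight box may fill its quota with low values, and the boxes after it are then reached less often. The next lemma controls this effect for every order.

**Lemma 5.** $\mathrm{ALG}\ge\frac34\tau$.

*Proof of Lemma 5.* Scale values and costs so that $\tau=1$, and put $a_i=g_i(\theta_i)$. Since $\theta_i\le1$, we have $a_i\ge g_i(1)$, and hence $\sum_{i\in S}a_i\ge1$. Also,
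$$\theta_i\ge\sum_{j\in S\setminus\{i\}}g_j(1)=1-g_i(1)\ge1-a_i.\tag{3}$$
It follows that $y_i=\theta_i+a_i/q_i\ge1$, and so $z_i\le a_i$.

Call the expected reward from a box, minus the expected cost paid for it, its *contribution*. By (1), a slack box contributes $(z_i/q_i)\,q_iy_i=a_i$. Values are nonnegative, so a tight box contributes at least
$$\rho_i(a_i+\theta_iq_i)\ge\rho_i(a_i+\theta_iz_i).\tag{4}$$

Let $b$ be the sum of $a_i$ over the slack boxes. If $b\ge1$ we are done, so assume $b<1$. Number the tight boxes $1,\dots,k$ in schedule order. For $1\le j\le k+1$ define
$$P_j=\Big(1-b-\sum_{\ell<j}z_\ell\Big)^+,\qquad L_j=\Big(1-b-\sum_{\ell<j}a_\ell\Big)^+.$$
Then $P_1=L_1=1-b$ and $L_{k+1}=0$. The slack boxes have total quota at most $b$, so $L_j\le P_j\le\rho_j\le1$ for $j\le k$. Together with (3), this gives
$$L_{j+1}=(L_j-a_j)^+\le\rho_j(1-a_j)^+\le\rho_j\theta_j.$$
Consequently,
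$$P_jL_j-P_{j+1}L_{j+1}=P_j(L_j-L_{j+1})+L_{j+1}(P_j-P_{j+1})\le\rho_j(a_j+\theta_jz_j).$$
Summing over $j$ and using (4), we find that the tight boxes contribute at least $(1-b)^2$. Therefore $\mathrm{ALG}\ge b+(1-b)^2\ge\frac34$. $\square$

Lemmas 1 and 5 give $\mathrm{ALG}\ge\frac38\mathrm{OPT}$, which completes the proof of the theorem. $\square$

## Approaching One Half

Our second mechanism uses a random threshold below $\tau$. As before, it does nothing if $\tau=0$. Otherwise let $s(x)=\sqrt{2vx}$, and let $x_0\in(0,\tau)$ be the unique solution of $W(x_0)=x_0+s(x_0)$.

**Choosing the threshold.** Draw $x\in[x_0,\tau]$ with density $(1+Q(x))/s(x)$. By (2), the total mass of this density is at most
$$\frac1{s(x_0)}\int_{x_0}^{\tau}(1+Q(x))\,dx=\frac{W(x_0)-x_0}{s(x_0)}=1.$$
With the remaining probability, halt empty-handed. To sample $x$, draw $u$ uniformly from $[0,s(x_0)]$, solve $W(x)-x=u$, and keep $x$ with probability $s(x_0)/s(x)$.

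**Choosing the boxes.** Call box $i$ *eligible at $x$* if
$$W_{-i}(x)+v\le x+s(x).$$
Invite the eligible members of $S(x)$ on their scheduled days.

**Equalizing the chances.** Let $\alpha=1/(1+Q(x))$. For an invited box $i$, let $\rho_i=1-\alpha\sum_jq_j(x)$, where $j$ ranges over the boxes invited before it. Note that $\rho_i\ge1-\alpha Q(x)=\alpha$. On reaching box $i$, test it at $x$ with probability $\alpha/\rho_i$. By induction, given $x$, each invited box is reached with probability $\rho_i$ and tested with probability exactly $\alpha$.

**Theorem 2.** In the setting of Theorem 1, this mechanism is truthful for informed boxes and satisfies
$$\mathrm{ALG}\ge\tfrac12\mathrm{OPT}-\sqrt{v\cdot\mathrm{OPT}}.$$
It uses polynomially many arithmetic operations, square roots and uniform random draws.

*Proof.* We begin with incentives. Fix box $i$, its value, its true set $A$, and the other reports. Under any report, eligibility at $x$ implies $W(x)\le x+s(x)$, that is, $x\ge x_0$. The product of the density and the testing probability $\alpha$ is $1/s(x)$. Hence the selection probability under report $B$ is $\int_{E^B}dx/s(x)$, where $E^B$ is the set of $x>0$ such that:

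1. $x<Y_i$ and $i$ is eligible at $x$;
2. $x\le W^B(x)$;
3. $i\in S^B(x)$, and $i$ is scheduled on a day in $A$.

The first condition does not involve the report. By Lemma 2, if the other two hold for $B$, they hold for $A$. Thus $E^B\subseteq E^A$, which proves truthfulness.

For the utility, put $h=\mathrm{OPT}/2$. We must show that $\mathrm{ALG}\ge h-s(h)$. Every test has nonnegative expected utility, so we may assume $h>s(h)$, and hence $h>2v$. Let $x_1\ge x_0$ be the unique solution of $W(x_1)+v=x_1+s(x_1)$. Lemma 1 gives
$$h\le x_1+\tfrac12s(x_1).\tag{5}$$
This forces $x_1>v/2$. Hence $W(x_1)-x_1=s(x_1)-v>0$, so $x_1<\tau$.

At every $x\in[x_1,\tau]$, all boxes are eligible and $W(x)\ge x$. By (1), the utility conditional on such an $x$ is
$$\frac{W(x)+xQ(x)}{1+Q(x)}\ge x.$$
Since $x/s(x)$ is increasing, (2) yields
$$\mathrm{ALG}\ge\frac{x_1}{s(x_1)}\int_{x_1}^\tau(1+Q(x))\,dx=\frac{x_1}{s(x_1)}\big(s(x_1)-v\big)=x_1-\tfrac12s(x_1).$$
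If $x_1\le h$, then (5) gives $\mathrm{ALG}\ge h-s(x_1)\ge h-s(h)$. If $x_1>h$, then $\mathrm{ALG}\ge h-\frac12s(h)$, because $x-\frac12s(x)$ is increasing for $x\ge v/8$. $\square$

Qin et al. (2026) use the classical two-box prophet instance to show that $1/2$ is tight. Splitting its two boxes into many small ones shows that the barrier persists when $v$ is small.

**Example 2.** Let all costs be zero and all deadlines public. There are $N$ *early* boxes with deadline $N$, each worth $1$ with probability $N^{-1/2}$. There are $N^2$ *late* boxes with deadline $N+N^2$, each worth $N$ with probability $N^{-3}$. Otherwise, values are zero. The set of all boxes is feasible, so $\mathrm{OPT}\to2$, while $v\to0$.

Suppose a strategy halts by day $N$ with probability $p$. It earns at most $p$ from early boxes, at most $1/N$ from late boxes opened by day $N$, and at most $1-p$ from late boxes opened afterwards. Hence $\mathrm{OPT}_{\text{DEADLINE}}\le1+1/N$.

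## Searching Without Asking

We now consider the deadline model without reports. An adversary fixes the deadlines in advance. A *blind* strategy, which may be randomized, knows the costs and distributions. About the deadlines, it learns only which boxes have expired at the start of each day.

Let $K\ge2$ be the smallest integer with $K\ge2\lceil\log_Kn\rceil+2$, so that $K=O(\log n/\log\log n)$. Our strategy does the following on day $t$.

**Updating the target.** The *pool* consists of the unexpired boxes that were not *designated* on an earlier day. Let $G_t(x)$ be the maximum of $g_i(x)$ over the pool, or zero if the pool is empty. Let $\tau_t$ solve $\tau_t=\sum_{u\le t}G_u(\tau_t)$, with $\tau_0=0$, and put $\Delta_t=\tau_t-\tau_{t-1}$. The functions $G_u$ are nonnegative and nonincreasing, so
$$0\le\Delta_t\le G_t(\tau_t).\tag{6}$$

**Choosing the box.** If $\Delta_t=0$, stay idle. Otherwise let $x_t\ge\tau_t$ be the largest solution of $G_t(x_t)=\Delta_t/K$, and designate a box $i$ in the pool that attains this maximum. Test it at $x_t$ with probability $g_i(x_t)/(g_i(x_t)+x_tq_i(x_t))$.

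**Theorem 3.** In the deadline model, this blind strategy earns at least $\mathrm{OPT}/(6K)=\Omega(\log\log n/\log n)\cdot\mathrm{OPT}$. Conversely, for every large $n$ there are $n$ boxes such that every blind strategy earns $O(\log\log n/\log n)\cdot\mathrm{OPT}_{\text{DEADLINE}}$ for some common deadline.

*Proof.* The pools depend only on the instance, and not on values or coins. They are therefore defined for all $t\le n$, even if the search halts. They shrink over time, so $G_t\ge G_{t+1}$. If $\tau_1=0$ then $\mathrm{OPT}=0$, so assume $\tau_1>0$.

On reaching a day $t$ with $\Delta_t>0$, the strategy earns $\Delta_t/K$ in expectation by (1), and it halts with probability at most $\Delta_t/(Kx_t)$. We bound the sum of these probabilities.

By (6), $\Delta_t\le G_1(\tau_1)=\tau_1$. For $j=1,\dots,\lceil\log_Kn\rceil$, let class $j$ consist of the days with $K^{-j}<\Delta_t/\tau_1\le K^{1-j}$. If $t'$ is the last day in the class of $t$, then
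$$G_t(\tau_{t'})\ge G_{t'}(\tau_{t'})\ge\Delta_{t'}\ge\Delta_t/K,$$
so $x_t\ge\tau_{t'}$. The increments $\Delta_t$ in this class sum to at most $\tau_{t'}$. Hence its halting probabilities sum to at most $1/K$. Every other non-idle day has $\Delta_t\le\tau_1/n$ and $x_t\ge\tau_1$, so these days together add at most $1/K$.

By the choice of $K$, the total is at most $1/2$. Every day is therefore reached with probability at least $1/2$, and the utility is at least $\tau_n/(2K)$.

Now take any schedule of any feasible set. A box scheduled on day $t$ is either in that day's pool or was designated on some earlier day $u$. Its weight $g_i(\tau_n)$ is at most $G_t(\tau_n)$ in the first case and at most $G_u(\tau_n)$ in the second. Each day is charged at most once in each way, so $W(\tau_n)\le2\sum_tG_t(\tau_n)=2\tau_n$. Lemma 1 gives $\mathrm{OPT}\le3\tau_n$, which proves the first claim.

For the converse, let $\kappa$ be the largest integer with $2(2\kappa)^\kappa\le n$, so that $\kappa=\Theta(\log n/\log\log n)$. Put $H=2^\kappa$. For each $k\in[\kappa]$, create $D_k=(2\kappa)^k$ boxes of type $k$. Each costs $(H-2^k)/D_k$ and has value $H$ with probability $1/D_k$, and zero otherwise. Add worthless boxes to reach $n$ in total.

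In instance $j\in[\kappa]$, all deadlines equal $D_j$. Opening boxes of type $j$ until the value $H$ appears shows that $\mathrm{OPT}_{\text{DEADLINE}}\ge(1-1/e)2^j$.

Fix a blind strategy. We may assume that it selects the first value $H$ that it sees. Each opening of a type-$k$ box then contributes $2^k/D_k=\kappa^{-k}$ in expectation. Let $p_k$ be the probability that the strategy finds $H$ in a type-$k$ box in instance $\kappa$. Then $\sum_kp_k\le1$, and the expected number of type-$k$ openings in that instance is $p_kD_k$.

Instances $j$ and $\kappa$ are indistinguishable during the first $D_j$ days, and at most $D_j$ boxes are opened in that time. The utility $U_j$ in instance $j$ therefore satisfies
$$U_j\le\sum_{k\le j}p_k2^k+D_j\kappa^{-j-1}=\sum_{k\le j}p_k2^k+\frac{2^j}{\kappa}.$$
Dividing by $2^j$ and summing gives $\sum_jU_j/2^j\le3$. Hence some instance has $U_j\le3\cdot2^j/\kappa\le(5/\kappa)\,\mathrm{OPT}_{\text{DEADLINE}}$. $\square$

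## Discussion and Further Directions

A constant approximation requires advance information about the deadlines, and that information can be obtained from self-interested boxes without payments. Against $\mathrm{OPT}_{\text{EXP-SET}}$, the best truthful ratio tends to $1/2$ as $v/\mathrm{OPT}\to0$.

For unrestricted instances we have only placed this ratio between $3/8$ and $1/2$, and we do not know whether the error term in Theorem 2 can be removed. Against $\mathrm{OPT}_{\text{DEADLINE}}$, Theorem 1 and Example 1 leave the wider range from $3/8$ to $14/15$. Finally, both mechanisms rely on lotteries and on the searcher's commitment to follow them. It would be interesting to determine the best ratio when honesty must be optimal for every realization of the values and coins.
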